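\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\A{\mathcal A}\def\T{\mathcal T}\def\G{\mathcal G}\def\cL{\mathcal L}
\def\R{\mathbb R}\def\E{\mathbb E}\def\one{{\bf 1}}\def\eps{\varepsilon}

\begin{document}
\title{\bf Sharp Complexity Exponents for Extreme M-Eigenvalues of Gaussian Elastic Type Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest M-eigenvalue of an elastic type tensor is the maximum of a biquadratic form over two spheres. We study how many adaptive linear measurements of a Gaussian $m\times n\times m\times n$ tensor are needed to find a point of large value. Here $N=m+n\to\infty$, the ratio $m/n$ has a positive finite limit, and computation is free. A memory gradient method approaches a known threshold with a bounded number of gradients. We prove that the cost of passing this threshold depends on the shape of the tensor. If the limiting ratio lies in $[2/5,5/2]$, every fixed level strictly between the threshold and the maximum costs $\Theta(N^4)$ measurements, the order of the whole tensor. If the ratio is sufficiently large, a fixed fraction of this gap costs only $\Theta(N^3)$, while levels near the maximum still cost $\Theta(N^4)$. For Gaussian symmetric tensors of order $p\ge3$, levels just above the threshold cost $\Theta(N^{\min\{p,5\}})$.

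\smallskip
\noindent{\bf Keywords:} Elastic type tensors; M-eigenvalues; Memory gradient method; Query complexity; Spherical spin glasses

\noindent{\bf AMS Subject Classification (2020):} 15A18, 15A69, 68Q17, 90C26, 82D30.
\end{abstract}

\section{Introduction}
Extreme M-eigenvalues decide the strong ellipticity of an elastic material \cite{HDH,QDH}, and the same optimization problem occurs in the study of entanglement \cite{DLM}. We recall the definitions.

\begin{definition}
A tensor $\A=(a_{ijkl})\in\R^{m\times n\times m\times n}$ is {\bf hierarchically symmetric}, or of {\bf elastic type}, if $a_{ijkl}=a_{kjil}=a_{ilkj}=a_{klij}$. It is {\bf Gaussian} if $a_{ijkl}=\frac14(g_{ijkl}+g_{kjil}+g_{ilkj}+g_{klij})$ with independent standard normal $g_{ijkl}$.
\end{definition}

\begin{definition}[\cite{HDH,QDH}]
A real number $\lambda$ is an {\bf M-eigenvalue} of $\A$ if $\A\cdot yxy=\lambda x$ and $\A xyx\,\cdot=\lambda y$ for some unit vectors $x\in\R^m$, $y\in\R^n$.
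\end{definition}

The largest M-eigenvalue $\lambda^*$ is the maximum of $\A xyxy=\sum a_{ijkl}x_iy_jx_ky_l$ over unit vectors. Power type methods for this problem were given in \cite{WQZ,WCW}. Du and Song \cite{DS} proposed a memory gradient method, studied its convergence to stationarity and tested it on random tensors. Stationarity does not say which M-eigenvalue is found, and they left the best length of the memory undetermined.

For a Gaussian tensor, $\A xyxy$ is a bipartite spherical spin glass, and $\lambda^*\sim E_*\sqrt N$ with $N=m+n$. The count of critical points singles out a second constant, the threshold $E_\infty$ \cite{ABC,McK}. For $m=n$ one has $E_\infty=\sqrt3\approx1.732$ and $E_*\approx1.794$ \cite{BS}. Extending an algorithm of Subag \cite{Su1}, Huang and Sellke \cite{HS1,HS2} showed that $E_\infty$ is the best value for algorithms that are Lipschitz in the tensor with a dimension-free constant. Such results, like those of Benning and D\"oring \cite{BD}, cover gradient methods with a bounded number of iterations. Khoury \cite{Kh} obtained sharp adaptive query bounds for a different task, the recovery of a planted cubic signal. How much of the tensor must an arbitrary method see before it can pass $E_\infty$?

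We answer this in terms of linear measurements; one gradient amounts to $N$ of them. Values are divided by $\sqrt N$, and $m/n$ tends to a positive finite limit. We allow any memory and any amount of computation, so our upper bounds above $E_\infty$ are not bounds on running time. The main results, all for Gaussian tensors, are the following.
\begin{itemize}
\item For every ratio, levels slightly below $E_*$ cost $\Theta(N^4)$ (Theorem \ref{top}).
\item For ratios in $[2/5,5/2]$, every level in $(E_\infty,E_*)$ costs $\Theta(N^4)$. Thus $o(N^3)$ gradients achieve nothing that a bounded number cannot approach. For sufficiently large ratios, the lowest part of this interval costs $\Theta(N^3)$ (Theorem \ref{elastic}).
\item For symmetric tensors of order $p\ge3$, levels slightly above $E_\infty$ cost $\Theta(N^{\min\{p,5\}})$. The exponent stops growing at five (Theorem \ref{sym}).
\end{itemize}

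Section 2 sets up the framework and a variational problem for each budget $o(N^\ell)$. Section 3 proves that this problem gives the best attainable value. Section 4 compares it with $E_\infty$ and $E_*$, which determines the exponents. Section 5 concludes.

\section{Measurement framework for M-eigenvalues of Gaussian tensors}
Write $\R^N=\R^{N_1}\oplus\dots\oplus\R^{N_r}$ with $N_s/N\to\gamma_s>0$. Put $R(u,v)=(u_s^\top v_s)_{s\le r}$ and $R(u)=R(u,u)$. Tensors carry the Frobenius inner product. Let $\A$ be a standard Gaussian element of a subspace of $(\R^N)^{\otimes p}$, and let
\begin{equation}\label{cov}
H(z)=N^{-1/2}\langle\A,z^{\otimes p}\rangle,\qquad \E H(z)H(z')=\xi(R(z,z'))/N .
\end{equation}
We treat two models together. In the \emph{elastic model}, $z=(x,y)$, $H(z)=\A xyxy/\sqrt N$, $p=4$ and $\xi(a,b)=a^2b^2$. Its threshold is
\begin{equation}\label{munu}
E_\infty=2(\mu^2+\mu\nu+\nu^2),\qquad \gamma_1=2\mu^3(\mu+2\nu),\quad\gamma_2=2\nu^3(\nu+2\mu).
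\end{equation}
These equations determine $\mu,\nu>0$, since $\gamma_1/\gamma_2$ increases from $0$ to $\infty$ with $\mu/\nu$. In the \emph{symmetric model}, $r=1$, $p\ge3$, $\xi(q)=q^p$ and $E_\infty=2\sqrt{(p-1)/p}$.

The letters $c,C$ denote positive constants independent of $N$. A sequence of events is \emph{negligible} if its probability is at most $e^{-cN}$ for large $N$. Outside a negligible event, $|\langle\A,v_1\otimes\dots\otimes v_p\rangle|\le C\sqrt N\prod\|v_i\|$ for all $v_i$. We call this standard fact the \emph{multilinear bound}.

\begin{definition}
A {\bf method} makes a prescribed number of measurements $\langle\A,\mathcal B\rangle$ and outputs $X$ with $R(X)=\one$. Each $\mathcal B$, and $X$, is a Borel function of the earlier answers and an independent seed. The method {\bf reaches} $E$ if $H(X)\ge E$. The level $E$ {\bf needs order $N^j$} if, for some $c>0$ and all large $N$, every method with at most $cN^j$ measurements reaches it with probability at most $e^{-cN}$. It {\bf costs $\Theta(N^j)$} if, in addition, some method with $O(N^j)$ measurements reaches it outside a negligible event.
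\end{definition}

We may fix the seed and orthonormalize the measurements. Let $\Pi_t$ project onto the first $t$ of them. By induction, given the first $t$ answers, $\Pi_t\A$ is known and $\A-\Pi_t\A$ is standard Gaussian on the orthogonal complement. We also use a consequence of \eqref{cov}. If $R(u,z')=0$, then
\begin{equation}\label{orth}
\E\big[\nabla^jH(z)[u^j]\,H(z'+u')\big]=N^{-1}\nabla^j\xi(R(z,z'+u'))[R(u,u')^j].
\end{equation}
In particular, $\nabla^jH(z)[u^j]$ is uncorrelated with all derivatives of order less than $j$ at $z'$.

A \emph{chain} is a sequence $d_0,\dots,d_K\in\R^r_{\ge0}$ with sum $\one$; put $q_k=\sum_{j<k}d_j$. A \emph{frame} is a sequence $\Delta_0,\dots,\Delta_{k-1}$ with $R(\Delta_i,\Delta_j)=\delta_{ij}d_i$; put $z_j=\sum_{i<j}\Delta_i$. Its \emph{band} is
\[
S_k=\{u:\ R(u)=d_k,\ R(u,\Delta_j)=0\text{ for }j<k\}.
\]
That $E_\infty$ is attainable is known \cite{Su1,HS2}. The following memory gradient method gives a short proof.

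\begin{center}\begin{tabular}{p{0.92\textwidth}}\hline
\multicolumn{1}{c}{\bf Algorithm 1}\\\hline
Step 0. Fix a chain with positive entries and $\Delta_0$ with $R(\Delta_0)=d_0$.\\
Step 1. For $k=1,\dots,K$, orthogonalize each block of $\nabla H(z_k)$ against the same block of all earlier steps, and rescale the blocks to obtain $\Delta_k\in S_k$.\\
Output: $z_{K+1}$.\\\hline
\end{tabular}\end{center}

\begin{theorem}\label{mgm}
For every $E<E_\infty$ there is a chain for which Algorithm 1 reaches $E$ outside a negligible event.
\end{theorem}
\begin{proof}
The orthogonalization at step $k$ annihilates $\nabla H(z_{k-1})$, so it may be applied to $\nabla H(z_k)-\nabla H(z_{k-1})$. By \eqref{orth}, the result is uncorrelated with the earlier gradients. Given them, its block $s$ is isotropic with variance $(\partial_s\xi(q_k)-\partial_s\xi(q_{k-1}))/N$. Likewise, given the gradients up to $z_k$, the terms of $H(z_k+\Delta_k)$ of degree at least two in $\Delta_k$ are centered Gaussian with variance $O(1/N)$. Hence $H(z_{K+1})$ concentrates exponentially at
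\[
\sum_{k\ge1}\sum_s\big[\gamma_sd_{k,s}(\partial_s\xi(q_k)-\partial_s\xi(q_{k-1}))\big]^{1/2}.
\]
For fine chains along a path $q(t)$ this approaches $\sum_s\int_0^1[\gamma_sq_s'\,(\partial_s\xi\circ q)']^{1/2}dt$. The integral equals $E_\infty$ for $q(t)=(t^\mu,t^\nu)$ in the elastic model, and for $q(t)=t$ in the symmetric model.
\end{proof}

Let $\kappa$ be a polynomial of degree at most $p$ with nonnegative coefficients. Let $\Psi_N(\kappa,d)$ be the expected maximum on $\{R(u)=d\}$ of the centered Gaussian process with covariance $\kappa(R(u,u'))/N$. Splitting the process into monomials shows that $\Psi_N$ is locally bounded and equicontinuous. We work along an arbitrary subsequence on which $\Psi_N\to\Psi$. The levels and chains in the theorems of Section 4 do not depend on the subsequence, so their statements about cost hold for the full sequence.

Fix $3\le\ell\le p$. For a chain and $k\ge1$, define
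\[
\rho_k=\nabla\xi(q_k)-\sum_{i=0}^{\ell-2}\frac{\nabla^{i+1}\xi(q_{k-1})[d_{k-1}^i]}{i!},\qquad
\kappa_k(R)=\rho_k\cdot R+\sum_{j=2}^{\ell-1}\frac{\nabla^j\xi(q_k)[R^j]}{j!}.
\]
The vector $\rho_k$ is the variance of the part of the gradient at $z_k$ that a Taylor polynomial at $z_{k-1}$ fails to predict. Our variational problem is
\begin{equation}\label{El}
E_\ell=\sup_{\text{chains}}\ \sum_{k=1}^K\Psi(\kappa_k,d_k).
\end{equation}

\section{A Taylor method and its optimality}
Let $P_k$ be the Taylor polynomial of $H$ of degree $\ell-1$ at $z_k$. Note that $P_0=0$.

\begin{center}\begin{tabular}{p{0.92\textwidth}}\hline
\multicolumn{1}{c}{\bf Algorithm 2}\\\hline
Step 0. Fix a chain and $\Delta_0$ with $R(\Delta_0)=d_0$.\\
Step 1. For $k=1,\dots,K$, measure the $O(N^{\ell-1})$ coefficients of $P_k$, and let $\Delta_k$ maximize $P_k(z_k+u)$ over $u\in S_k$.\\
Output: $z_{K+1}$.\\\hline
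\end{tabular}\end{center}

Put $J_kF(u)=\sum_{j=1}^{\ell-1}\nabla^jF(z_k)[u^j]/j!$. Then
\begin{equation}\label{split}
J_kH(u)=\nabla P_{k-1}(z_k)^\top u+Q(u)+G(u),\qquad G=J_k(H-P_{k-1}),
\end{equation}
where $Q$ is the part of $P_{k-1}(z_k+u)$ of degree at least two in $u$. For a fixed frame and $u\in S_k$, the process $H(z_{k-1}+\tau\Delta_{k-1}+u)$ has covariance $\xi(q_{k-1}+\tau\tau'd_{k-1}+R(u,u'))/N$. Its parts of different bidegree in $(\tau,u)$ are therefore independent. So $Q$ and $G$ are independent and isotropic on $S_k$, and their covariances add up to $\kappa_k/N$.

Let $\mathcal P_D$ be the set of polynomials of degree at most $p$, without constant term, whose coefficient tensors have norm at most $D$. Averaging over an independent copy of $G$, define
\[
\Gamma_D(Q)=\min_{\pi\in\mathcal P_D}\E_G\max_{S_k}(Q+\pi+G).
\]
The next lemma combines Chatterjee's proof of disorder chaos \cite{Ch} with uniform concentration over bands, an idea of Subag \cite{Su2}.

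\begin{lemma}\label{band}
Fix a chain, $k\ge1$ and $\eps>0$. For every sufficiently large $D$, outside a negligible event, $|\Gamma_D(Q)-\Psi(\kappa_k,d_k)|\le\eps$ for all frames simultaneously.
\end{lemma}
\begin{proof}
Write $\Psi=\Psi(\kappa_k,d_k)$ and first fix the frame. Removing boundedly many dimensions changes $\Psi_N$ by $o(1)$, so Gaussian concentration gives $\Gamma_0(Q)\to\Psi$ in mean. We claim the same for every $\Gamma_D$.

Let $Q^1,Q^2$ be copies of $Q$ with correlation $t$, and let $G^1,G^2$ be independent copies of $G$. Given these, draw $u^i,\tilde u^i$ independently from $S_k$ with density proportional to $\exp(\beta N(Q^i+G^i))$. Put $Z=N\|R(u^1,u^2)\|^2$, and let $\chi(u,u')/N$ be the covariance of $Q$. For $\lambda\ge0$, Gaussian integration by parts gives
\[
\partial_t\E e^{\lambda Z}=\beta^2N\,\E\, e^{\lambda Z}\big[\chi(u^1,u^2)-\chi(u^1,\tilde u^2)-\chi(\tilde u^1,u^2)+\chi(\tilde u^1,\tilde u^2)\big]\le C\beta^2\,\E Ze^{\lambda Z}.
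\]
The inequality follows by rearrangement, since $|\chi|\le C\|R\|^2$ and the four pairs have the same law. Thus $\E\exp((\lambda_0-C\beta^2t)Z)$ is nonincreasing while $C\beta^2t\le\lambda_0$. At $t=0$ the points are independent and uniform, so this quantity is bounded for small $\lambda_0$. Hence $\phi(t)=\E\|R(u^1,u^2)\|^2\to0$ for some $t>0$. Expanding $\E[u^1_s\otimes u^1_s\mid Q^1]$ in Hermite polynomials gives $\phi(t)=\sum c_jt^j$ with $c_j\ge0$ and $\sum c_j\le r$. So $\phi(t)\to0$ for every $t<1$.

Now take $Q^1=Q$, $G^2=G$ and $u=u^2$. Then
\[
\Gamma_D(Q)\ge\E[(Q+G)(u)\mid Q]-D\sum_{j=1}^p\big\|\E[u^{\otimes j}\mid Q]\big\|.
\]
Each norm has mean square at most $C\phi(t^2)^{1/2}\to0$. The mean of the first term is arbitrarily close to $\Psi$ when $\beta$ is large and $t$ is near $1$. Since $\Gamma_D\le\Gamma_0$, the claim follows.

The tensors $\mathcal B$ for which $\Gamma_0$ and $\Gamma_{2D}$ are within $\eps/2$ of $\Psi$ now have measure at least $1/2$. By Gaussian isoperimetry, $\A$ is within $cD\sqrt N$ of such a $\mathcal B$, except with probability $e^{-c^2D^2N/2}$. For small $c$ this gives $Q_\A-Q_{\mathcal B}\in\mathcal P_D$, so $\Gamma_{2D}(Q_{\mathcal B})\le\Gamma_D(Q_\A)\le\Gamma_0(Q_{\mathcal B})$. Two frames at distance $\delta$ differ by a blockwise rotation within $C\delta$ of the identity. Rotations preserve $\mathcal P_D$ and transport the law of $G$. By the multilinear bound, $\Gamma_D(Q_\A)$ is therefore Lipschitz in the frame, with a constant independent of $D$. For large $D$, a union bound over a net of $(C/\eps)^{kN}$ frames finishes the proof.
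\end{proof}

\begin{theorem}\label{upper}
For every $E<E_\ell$, Algorithm 2 with a suitable chain reaches $E$ outside a negligible event, using $O(N^{\ell-1})$ measurements.
\end{theorem}
\begin{proof}
Condition on $P_1,\dots,P_{k-1}$. They determine the frame and the first two terms of \eqref{split}, and the linear term is bounded by the multilinear bound. The process $G$ has degree at least $\ell$ in $(\Delta_{k-1},u)$, so by \eqref{orth} it keeps its unconditional law. Gaussian concentration and Lemma \ref{band} give $J_kH(\Delta_k)\ge\Gamma_D(Q)-\eps\ge\Psi(\kappa_k,d_k)-2\eps$ outside a negligible event. Given $P_1,\dots,P_k$, the remainder $(H-P_k)(z_{k+1})$ is centered Gaussian with variance $O(1/N)$, again by \eqref{orth}. Sum over $k$.
\end{proof}

The converse requires three more lemmas. Let $\T$ be a linear map from $(\R^N)^{\otimes j}$ to a Euclidean space, let $v=v_1\otimes\dots\otimes v_j$ and $I\subset[j]$. Let $|\T|_I(v)^2$ be the mean of $\|\T v\|^2$ after the factors $v_i$, $i\in I$, are replaced by independent $\mathcal N(0,\mathrm{Id}/N)$ vectors. As a function of the other factors, $|\T|_I$ is the norm of a linear map with operator norm at most $\|\T\|$ and Frobenius norm $N^{-|I|/2}\|\T\|_F$. If $Y=\bigotimes_i(v_i+g_i/\sqrt{\lambda N})$ with independent standard Gaussian $g_i$, then $\E Y=v$ and
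\begin{equation}\label{smooth}
\E\|\T Y\|^2=\sum_{I\subset[j]}\lambda^{-|I|}|\T|_I(v)^2 .
\end{equation}
The first lemma is an adaptive form of Aden-Ali's inequality \cite{AA}.

\begin{lemma}\label{pac}
Fix a method and $\lambda\in(0,1]$. With probability at least $1-e^{-\lambda N}$, for all $t$ and all $\|v_i\|\le1$,
\[
N^{-1/2}|\langle\Pi_t\A,v\rangle|\le\sqrt\lambda\Big(1+\frac p2+\frac12\sum_{I\subset[p]}\lambda^{-|I|}|\Pi_t|_I(v)^2\Big).
\]
In particular, the multilinear bound holds for all $\Pi_t\A$ simultaneously.
\end{lemma}
\begin{proof}
Average $\exp(\sqrt{\lambda N}\langle\Pi_t\A,Y\rangle-\lambda N\|\Pi_tY\|^2/2)$ over the law of $Y$ with all $v_i=0$. The result is a nonnegative martingale of mean one, so it stays below $e^{\lambda N}$ with the stated probability. Moving the means to $v_i$ has relative entropy at most $p\lambda N/2$. Apply Jensen's inequality after this change of measure, and use \eqref{smooth}. For the last assertion take $\lambda=1$.
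\end{proof}

Call a subset $\cL$ of the unit ball \emph{thin} if $|\cL|=e^{o(N)}$, and put $|u|_\cL=\max_{w\in\cL}|u^\top w|$. The next proof uses Gaussian shifts as in Lata{\l}a \cite{La}, and an energy increment as in Frieze and Kannan \cite{FK}.

\begin{lemma}\label{list}
Let $\tau_N\to0$, $\|\T\|\le1$ and $\|\T\|_F^2\le\tau_NN^j$. There is a thin set $\cL$ such that
\[
\|\T(u_1\otimes\dots\otimes u_j)\|\le C_j\max_i|u_i|_\cL+o(1)\qquad\text{whenever all }\|u_i\|\le1.
\]
The terms $o(N)$ and $o(1)$ depend only on $j$ and $(\tau_N)$.
\end{lemma}
\begin{proof}
For $j=1$, the singular values above $\tau_N^{1/4}$ belong to a subspace of dimension at most $\tau_N^{1/2}N$. Take a $1/2$-net of its unit sphere, and $C_1=2$.

Let $j\ge2$. By induction there are a thin set $\cL_1$ and $\alpha\to0$ such that $|\T|_I(u)\le C\alpha$ for all $I\ne\emptyset$, whenever all factors of $u$ lie in $U=\{x:\|x\|\le1,\ |x|_{\cL_1}\le\alpha\}$. We let $\alpha$ decrease so slowly that $\alpha^{-2}\log(2|\cL_1|+3)=o(N)$.

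Take $\lambda=\alpha^{1/j}$ in \eqref{smooth}. For such $u$, the event $\|\T Y-\T u\|\le C\sqrt\alpha$ has probability at least $1/2$ when the means are $u_i$. By Cauchy--Schwarz it has probability at least $e^{-j\lambda N}/4$ when the means are zero. Counting disjoint events, we find that these vectors $\T u$ have a $2C\sqrt\alpha$-net of size $e^{o(N)}$. For each nonzero net point $b$, regard the tensor $\T^*b/\|b\|$ as a linear map of its first factor. Its Frobenius norm is at most one, so the case $j=1$ applies. The union $\cL_2$ of the resulting sets is thin, and
\begin{equation}\label{onU}
\|\T u\|\le2|u_1|_{\cL_2}+o(1)\qquad(u_1,\dots,u_j\in U).
\end{equation}

Finally let $\|x\|\le1$, and start from $a=0$. While some $w\in\pm\cL_1\cup\{\pm a/\|a\|\}$ has $(x-a)^\top w>\alpha$, replace $a$ by $a+\alpha w$. Each update lowers $\|x-a\|^2$ by at least $\alpha^2$. So the process stops within $\alpha^{-2}$ updates, and the possible vectors $a/\|a\|$ form a thin set $\cL_3$. At the end $x-a\in U$ and $\|a\|\le|x|_{\cL_3}+\alpha$. Apply this to each factor, use \eqref{onU}, and take $\cL=\cL_2\cup\cL_3$.
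\end{proof}

The conclusion is stable under small changes of $\T^*\T$, so $\cL$ may be chosen as a Borel function of $\T$.

Suppose that a method makes $o(N^\ell)$ measurements, and let $z$ be bounded. Consider $|\Pi_t|_I(v)$ for $I\ne\emptyset$, where at least $\ell$ factors of $v$ are variable and the others equal $z$. If $j$ variable factors lie outside $I$, then $j+|I|\ge\ell$. The corresponding map thus has squared Frobenius norm $o(N^j)$. For $j=0$ its value is $o(1)$, and for $j\ge1$ Lemma \ref{list} applies. Let $\cL(\Pi_t,z)$ be the union of the resulting sets, with $\cL(0,z)=\{0\}$. Fix $\eta\in(0,1)$ and take $\lambda=\eta^{2/p}$ in Lemma \ref{pac}. Outside a negligible event, for all $t$ and all bounded $z,v_i$,
\begin{equation}\label{rem}
N^{-1/2}|\langle\Pi_t\A,v\rangle|\le C\eta^{1/p}
\end{equation}
if at least $\ell$ factors satisfy $|v_i|_{\cL(\Pi_t,z)}\le2\eta$ and the others equal $z$. Here $C$ does not depend on $\eta$.

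Call a sequence of events $\Omega$ \emph{large} if its probability is $e^{-o(N)}$. A \emph{refinement} is a large $\Omega'\subset\Omega$ along a subsequence. Any subevent of $\Omega$ that is not negligible yields a refinement. So does one part of any partition of $\Omega$ into $e^{o(N)}$ parts. For random $Y$, write $Y=o(1)$ if $\Omega\cap\{|Y|>\delta\}$ is negligible for every $\delta>0$.

Call $u$ \emph{unpredictable} from a $\sigma$-field $\G$ if $u^\top w=o(1)$ for every bounded $\G$-measurable $w$. By the pigeonhole principle, $|u|_\cL=o(1)$ then holds for every $\G$-measurable thin set. These properties pass to refinements.

\begin{lemma}\label{pred}
Let $\Omega$ be large, $X$ bounded and $\G$ a $\sigma$-field. After a refinement, there is a bounded $\G$-measurable $z$ such that $X-z$ is unpredictable from $\G$.
\end{lemma}
\begin{proof}
Let $D$ be the infimum of $\limsup_N\sup_{\Omega'}\|X-z\|^2$ over refinements $\Omega'$ and $\G$-measurable $z$. It is attained. Indeed, from the $j$th pair of a minimizing sequence choose $N_j>N_{j-1}$ with probability at least $e^{-N_j/j}$ and supremum at most $D+1/j$. We may truncate the minimizer $z$ outside $\Omega'$. Suppose that $\Omega'\cap\{(X-z)^\top w>\delta\}$ is not negligible for some $\G$-measurable $w$ with $\|w\|\le1$. On the resulting refinement, $z+\delta w$ achieves $D-\delta^2$, a contradiction.
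\end{proof}

\begin{theorem}\label{lower}
Every level $E>E_\ell$ needs order $N^\ell$.
\end{theorem}
\begin{proof}
Otherwise, along a subsequence, there are methods with $o(N^\ell)$ measurements for which $\Omega=\{H(X)\ge E\}$ is large. Fix a small $\eta>0$.

\emph{Construction of a frame.} We insert extra measurements into the method, which does not affect $X$. We construct deterministic times $t_k$ and vectors $d_k$. With $\G_k$ the information at time $t_k$, the frame $\Delta_0,\dots,\Delta_{k-1}$ will be $\G_k$-measurable. For $k\ge1$, $X-z_k$ will be unpredictable from $\G_k$. Start with $t_0=0$ and $z_0=0$.

At time $t_k$, insert the measurements of $P_k$ (none if $k=0$), and then resume the method. From the end of the insertion onward, watch the inequality
\begin{equation}\label{quiet}
|X-z_k|_{\cL(\Pi_t,z_k)}\le\eta .
\end{equation}
After a refinement it holds initially, because the first of these sets is $\G_k$-measurable, and is $\{0\}$ if $k=0$. Let $t_{k+1}$ be the time just before its first failure, or the final time if it never fails. Refine so that $t_{k+1}$ is deterministic. If there is no failure, put $K=k$ and $z_{K+1}=X$. Otherwise obtain $z_{k+1}$ from Lemma \ref{pred} with $\G_{k+1}$.

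For $k\ge1$, the step $\Delta_k=(X-z_k)-(X-z_{k+1})$ is unpredictable from $\G_k$. Hence $R(\Delta_k,\Delta_j)=o(1)$ for $j<k$. Refine so that $R(\Delta_k)=d_k+o(1)$ for a constant $d_k$. Projecting and rescaling the blocks of $\Delta_k$ makes these relations exact and changes $z_{k+1}$ by $o(1)$. By \eqref{quiet},
\begin{equation}\label{generic}
|\Delta_k|_{\cL(\Pi_{t_{k+1}},z_k)}\le\eta+o(1).
\end{equation}
A measurement direction is known before its answer, so the set that causes a failure is $\G_{k+1}$-measurable. A failure therefore forces $\|\Delta_k\|\ge\eta$. Since $R(X-z_{k+1},z_{k+1})=o(1)$, we have $q_{k+1}\le\one$. So the construction ends with $K\le r/\eta^2$ and gives a chain. The total number of measurements remains $o(N^\ell)$.

\emph{The Taylor remainders.} Put $H_k=\E[H\mid\G_k]$, $\Delta_{K+1}=0$ and $x_k=\|\Delta_k\|+\|\Delta_{k+1}\|$. Since $P_k$ is known at time $t_{k+1}$, it is also the Taylor polynomial of $H_{k+1}$ at $z_k$. Consider
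\[
(H_{k+1}-P_k)(z_{k+1})\qquad\text{and}\qquad J_{k+1}(H_{k+1}-P_k)(\Delta_{k+1}).
\]
Both are sums of boundedly many terms $N^{-1/2}\langle\Pi_{t_{k+1}}\A,v\rangle$, in which at least $\ell$ factors are $\Delta_k$ or $\Delta_{k+1}$ and the others are $z_k$. By \eqref{generic} and the unpredictability of $\Delta_{k+1}$, estimate \eqref{rem} applies. Together with the multilinear bound, it bounds each term by $C\min\{\eta^{1/p},x_k^3\}\le C\eta^{1/(3p)}x_k^2$. Moreover $\sum x_k^2\le4r$, and $(H-H_{k+1})(z_{k+1})=o(1)$ because $z_{k+1}$ is $\G_{k+1}$-measurable. Telescoping gives
\[
H(X)\le\sum_{k=1}^K\Big[\nabla P_{k-1}(z_k)^\top\Delta_k+Q(\Delta_k)+J_k(H-H_k)(\Delta_k)\Big]+C\eta^{1/(3p)}+o(1),
\]
where the $k$th term uses the polynomial $Q$ of \eqref{split}.

\emph{The value of one step.} Fix $\eps>0$, take $D$ from Lemma \ref{band}, and choose a $\G_k$-measurable $\pi$ attaining $\Gamma_D(Q)$. Unpredictability gives $\nabla P_{k-1}(z_k)^\top\Delta_k=o(1)$. It also gives $\pi(\Delta_k)=o(1)$, by the case $j=1$ of Lemma \ref{list} applied to the coefficient tensors of $\pi$.

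Given $\G_k$, the process $H-H_k$ is centered Gaussian with covariance dominated by that of $H$. Its Taylor polynomial of degree $\ell-1$ at $z_{k-1}$ vanishes. So the covariance of $J_k(H-H_k)$ is dominated by that of $G$. By Jensen's inequality and Gaussian concentration, outside a negligible event,
\[
\max_{S_k}\big(Q+\pi+J_k(H-H_k)\big)\le\Gamma_D(Q)+\eps\le\Psi(\kappa_k,d_k)+2\eps .
\]
Thus $H(X)\le E_\ell+C\eta^{1/(3p)}+2K\eps+o(1)$. For small $\eta$, and then small $\eps$, this contradicts $H(X)\ge E$ on a large event.
\end{proof}

\begin{remark}
Theorems \ref{mgm} and \ref{lower} give $E_\ell\ge E_\infty$. Also, $P_k$ can be interpolated from $O(N^{\ell-2})$ gradients, and $H$ from $O(N^{p-1})$. So each cost $\Theta(N^j)$ below is equally a cost of $\Theta(N^{j-1})$ gradient evaluations.
\end{remark}

\section{Complexity results}
It remains to compare $E_\ell$ with $E_\infty$ and $E_*=\Psi(\xi,\one)$. A long step gains by solving a nonquadratic subproblem exactly. It loses by ignoring the terms of degree at least $\ell$, and the next step recovers part of this loss through $\rho_{k+1}$. The exponents are decided by this balance.

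By continuity, upper bounds on \eqref{El} need only be proved for chains with positive entries. Since $\xi$ is a monomial, multiplying all steps coordinatewise by $\theta\in\R^r_{>0}$ multiplies each $\Psi(\kappa_k,d_k)$ by $\sqrt{\xi(\theta)}$. We use the following one-step replica symmetry breaking bound; compare \cite{St}.

\begin{lemma}\label{rsb}
For $L\in\R^r_{>0}$ and $\zeta\ge0$, with the limiting value at $\zeta=0$,
\[
2\Psi(\kappa,d)\le L\cdot\nabla\kappa(d)+\zeta\kappa(d)+\sum_s\frac{\gamma_s}\zeta\log\Big(1+\frac{\zeta d_s}{L_s}\Big).
\]
\end{lemma}
\begin{proof}
Let $M$ be the maximum of the process and $\vartheta=d\cdot\nabla\kappa(d)-\kappa(d)$. We may assume $\kappa(0)=0$, so $\vartheta\ge0$. Since $1-\prod x_i\le\sum(1-x_i)$ for $x_i\in[-1,1]$, we have $\kappa(R)+\vartheta\ge\nabla\kappa(d)\cdot R$ when $|R_s|\le d_s$, with equality at $R=d$. Add an independent $\mathcal N(0,\vartheta/N)$ variable to the process and apply Slepian's inequality. With standard Gaussian $g_s\in\R^{N_s}$ and $A_s=L_s+\zeta d_s$,
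\[
e^{N\zeta^2\vartheta/2}\,\E e^{N\zeta M}\le\prod_s\E e^{\zeta\sqrt{Nd_s\partial_s\kappa(d)}\,\|g_s\|}\le\prod_se^{N\zeta A_s\partial_s\kappa(d)/2}\,\E e^{\zeta d_s\|g_s\|^2/(2A_s)}.
\]
The last expectation is $(A_s/L_s)^{N_s/2}$. Take logarithms and use Jensen's inequality.
\end{proof}

We quote two formulas. First, for $r=1$, the zero temperature Crisanti--Sommers formula \cite{CS,JT} states that
\begin{equation}\label{CS}
2\Psi(\kappa,d)=\inf_\alpha\Big\{\kappa'(0)\alpha(0)+\int_0^d\big(\kappa''\alpha+1/\alpha\big)\Big\},
\end{equation}
over positive, nonincreasing, concave $\alpha$. In particular,
\begin{equation}\label{quad}
\Psi(\kappa,d)\ge\sqrt{d(\kappa'(0)+\kappa''(0)d)}.
\end{equation}
Second, for $\xi=\prod q_s^{p_s}$ there is $x\in(0,1)^r$ such that
\begin{equation}\label{GS}
E_*^2=UW,\qquad U=1+\sum_sp_s\frac{1-x_s}{x_s},\quad W=-\sum_s\gamma_s\log(1-x_s).
\end{equation}
Subag \cite{Su3} proved this assuming the convergence of multi-species free energies, which Chen and Mourrat \cite{CM} have since established. For $r=1$ see \cite{ABC,CS}, and for $m=n$ see \cite{BS}.

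\subsection{Analysis of the largest eigenvalue}
\begin{theorem}\label{top}
In both models, $E_p\le E_*-\eps_0$ for some $\eps_0>0$ depending only on $p$ and $(\gamma_s)$. Hence $E_\infty<E_*$, and every level in $(E_*-\eps_0,E_*)$ costs $\Theta(N^p)$.
\end{theorem}
\begin{proof}
Put $\zeta=\sqrt{W/U}$ and $L_s=\zeta(1-x_s)/x_s$. By \eqref{GS}, Lemma \ref{rsb} is then an equality for $(\xi,\one)$. For $\ell=p$ we have $\rho_{k+1}=\nabla\xi(d_k)$ and
\[
\kappa_k(R)=\rho_k\cdot R+\xi(q_k+R)-\xi(q_k)-\nabla\xi(q_k)\cdot R-\xi(R).
\]
This includes $k=0$, with $\rho_0=0$ and $\kappa_0=0$. Set $\alpha_s(q)=L_s+\zeta(1-q_s)$ and
\[
2V_k=\alpha(q_k)\cdot(\nabla\xi(q_k)-\rho_k)+\zeta\xi(q_k)+\sum_s\frac{\gamma_s}\zeta\log\frac{\alpha_s(0)}{\alpha_s(q_k)}.
\]
Then $V_0=0$, $V_{K+1}\le E_*$ and $V_k\ge c\|q_k\|_\infty$. Lemma \ref{rsb} with parameters $\alpha(q_{k+1})$ and $\zeta$ gives
\[
\Psi(\kappa_k,d_k)\le V_{k+1}-V_k-\zeta\xi(d_k)/2 .
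\]
So every chain has value at most $E_*$. By scaling, its steps before $q_k$ contribute at most $E_*\sqrt{\xi(q_k)}$. The value therefore falls short of $E_*$ by at least each of the numbers $\zeta\xi(d_k)/2$ and $c\|q_k\|_\infty-E_*\sqrt{\xi(q_k)}$.

Choose $\delta\in(0,1/2)$ with $E_*\sqrt{2\delta}\le c/2$, and take the first $k$ with $\|q_k\|_\infty\ge\delta$. If some coordinate of $q_k$ is at most $2\delta$, then $\sqrt{\xi(q_k)}\le\sqrt{2\delta}\|q_k\|_\infty$, and the shortfall is at least $c\delta/2$. Otherwise $d_{k-1}\ge\delta\one$, and it is at least $\zeta\delta^p/2$. Theorem \ref{lower} gives the lower bound on the cost, and measuring all of $\A$ gives the upper bound.
\end{proof}

\subsection{Analysis of the ratio $m/n$}
\begin{theorem}\label{elastic}
There are absolute constants $c_0,C_0>0$ such that the following holds in the elastic model.

(1) For every ratio, each level above $E_\infty$ needs order $N^3$.

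(2) If $2/5\le\gamma_1/\gamma_2\le5/2$, each level in $(E_\infty,E_*)$ costs $\Theta(N^4)$.

(3) If $\gamma_1/\gamma_2\ge C_0$, each level in $(E_\infty,\,E_\infty+c_0(E_*-E_\infty))$ costs $\Theta(N^3)$.
\end{theorem}
\begin{proof}
For (1) and (2) we show that $E_\ell\le E_\infty$, with $\ell=3$ and $\ell=4$ respectively. Put $\alpha(a,b)=(\mu^2/b,\nu^2/a)$ and
\begin{equation}\label{pot}
V_k=E_\infty\sqrt{\xi(q_k)}-\tfrac12\alpha(q_k)\cdot\rho_k .
\end{equation}
Since $\rho_1=\nabla\xi(q_1)$, we have $V_1\ge0$. Also $V_{K+1}\le E_\infty$. So it suffices to prove $\Psi(\kappa_k,d_k)\le V_{k+1}-V_k$.

By scaling, let $q_{k+1}=(1,1)$, $q_k=(a,b)$ and $d_k=(d,e)=(1-a,1-b)$. Write $\kappa_k=\rho_k\cdot R+\kappa$. Then $\nabla\kappa(d,e)+\rho_{k+1}=(2-2ab^2,\,2-2a^2b)$. By Lemma \ref{rsb}, we need $L,\zeta$ with $L+\zeta d_k\le\alpha(a,b)$ and $F\le0$, where
\[
F=L\cdot\nabla\kappa(d,e)+\zeta\kappa(d,e)+\sum_s\frac{\gamma_s}\zeta\log\Big(1+\frac{\zeta d_{k,s}}{L_s}\Big)+(\mu^2,\nu^2)\cdot\rho_{k+1}-2E_\infty(1-ab).
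\]

(1) Put $\bar a=1-d/2$ and $\bar b=1-e/2$, and take $\zeta=0$, $L=\alpha(\bar a,\bar b)$. We have
\[
2-2ab^2=2d\bar b^2+4\bar a\bar be+de^2/2,\qquad\rho_{k+1,1}=2ae^2+4bde+2de^2\ge de .
\]
The terms of $F$ that belong to the first block therefore add up to
\[
\frac{\mu^2}{\bar b}\Big(2-2ab^2-\frac e2\rho_{k+1,1}\Big)+2\mu(\mu+2\nu)d\bar b\le4(\mu^2+\mu\nu)d\bar b+4\mu^2\bar ae .
\]
Adding the symmetric bound for the second block gives $2E_\infty(d\bar b+\bar ae)=2E_\infty(1-ab)$. Hence $F\le0$.

(2) By \eqref{munu}, $2/3\le\mu/\nu\le3/2$. Exchanging the blocks if necessary, assume $a\mu^2e^2\le b\nu^2d^2$. Take $L=(\mu^2,\nu^2)$ and $\zeta=\mu^2e/(bd)$, and put
\[
w=\frac{\mu e}\nu,\qquad t=\frac{\zeta e}{\nu^2}=\frac{w^2}{bd},\qquad\sigma=\frac t{1+t}.
\]
Then $t\le d/a$. This gives both $L+\zeta d_k\le\alpha(a,b)$ and $\sigma\le d$. Now $\kappa(d,e)=d^2(1-e^2)+e^2(1-d^2)+4abde$. Let
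\[
\psi(x)=1+\frac{1-x}x\log(1-x)=\sum_{j\ge1}\frac{x^j}{j(j+1)}.
\]
Substituting \eqref{munu} yields
\[
F=4\mu\nu de-2a\mu^2e^2-2b\nu^2d^2+\zeta\kappa(d,e)-2\mu(\mu+2\nu)d\,\psi(e)-2\nu(\nu+2\mu)e\,\psi(\sigma).
\]
We use $2\psi(x)\ge x+x^2/3+x^3/6$, together with
\[
t(1-d^2)\le\sigma(1+\sigma),\qquad aw^2-bd^2=-w^2(d-\sigma)/\sigma .
\]
With $f=d-\sigma\ge0$, $g=w-\sigma$ and $h=w-e$, these give
\begin{equation}\label{key}
\frac F{\nu^2}\le B-\frac{dwe(w+2e)}6-\frac{(e+2w)\sigma^3}6,\qquad B=-\frac{2wfg}\sigma+\frac23h(wf+\sigma g).
\end{equation}
The relation $w^2(1-\sigma)=bd\sigma$ can be written as
\begin{equation}\label{rel}
g(w+b\sigma)=\sigma(bf+wh).
\end{equation}

Case 1: $h\ge0$. Then $g\ge0$ and $2b\sigma\le w+b\sigma\le2w$. By \eqref{rel}, $2wfg/\sigma\ge whf$ and $\sigma g\le wf/2+h\sigma^2$. So $B\le\frac23h^2\sigma^2$. Since $h\le e/2$ and $\sigma^2\le dw$, we get $B\le dwe^2/6$.

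Case 2: $h<0\le g$. Then $B\le0$.

Case 3: $h<0$ and $g<0$. Here $w<\sigma$, $|h|\le e/3$ and $|h|\le w/2$. By \eqref{rel}, $|g|\le\sigma|h|$ and $bf\le w|h|\le e\sigma$. Thus $f=bf+ef\le ed$, and
\[
B\le\tfrac43|h|\,dwe+\tfrac23h^2\sigma^2 .
\]
Moreover $8|h|\le w+2e$ and $4h^2\le(e+2w)\sigma$.

In each case \eqref{key} gives $F\le0$. Theorem \ref{lower} gives the lower bound, and measuring all of $\A$ gives the upper bound.

(3) Let $\theta=(\gamma_2/\gamma_1)^{1/3}$ be small. Put
\[
\Lambda=\log(1/\theta),\qquad e=\sqrt\theta,\qquad b=1-e,\qquad\tau=\theta(\Lambda/20)^{1/3}.
\]
For $\ell=4$ take the chain $(0,b),(\frac12,e),(\frac12,0)$. Then $\kappa_1=R_1^2(b^2+2bR_2)$ and $\kappa_2(R_1,0)=e^2R_1+R_1^2$. By \eqref{quad} in dimension $m$,
\[
\Psi(\kappa_2,d_2)\ge\tfrac12\sqrt{2\gamma_1}\sqrt{1+e^2}.
\]

For the step $d_1$, restrict the direction of the second block to a set of unit vectors with pairwise inner products at most $1-\tau/e$. By the volume of spherical caps, there is such a set of size $M\ge(2\tau/e)^{-(n-1)/2}$. Thus $\log M\ge4\tau^3m$ for small $\theta$ and large $N$. Let $W_0,\dots,W_M$ be independent $m\times m$ GOE matrices with off-diagonal variance $1/m$. Since $2b\tau\ge(1-e^2)\tau$, Slepian's inequality gives
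\[
\Psi_N(\kappa_1,d_1)\ge\sqrt{\frac{(1-e^2)m}{8N}}\ \E\max_{1\le j\le M}\lambda_{\max}(B_j),\qquad B_j=\sqrt{1-\tau}\,W_0+\sqrt\tau\,W_j .
\]
Let $v$ be a top unit eigenvector of $W_0$, and let $j$ maximize $v^\top W_jv$. With probability tending to one,
\[
v^\top B_jv\ge2\sqrt{1-\tau}+4\tau^2-o(1)\ge2-\tau+3\tau^2-o(1).
\]
In a basis starting with $v$, this choice of $j$ does not affect the law of the other entries of $W_j$. So the minor $B'$ of $B_j$ on $v^\perp$ has the semicircle limit on $[-2,2]$, with no outliers. The off-diagonal column $u$ is independent of $B'$, with independent $\mathcal N(0,\tau/m)$ entries. For $x=2+\tau^2$ it follows that
\[
u^\top(x-B')^{-1}u\to\tau\,\frac{x-\sqrt{x^2-4}}2\ge\tau-\tau^2 .
\]
The Schur complement of $x-B'$ in $x-B_j$ is then negative, so $\lambda_{\max}(B_j)\ge2+\tau^2$. Adding the two steps, for small $\theta$,
\[
E_4\ge\frac{\sqrt{2\gamma_1}}2\Big[\sqrt{1-e^2}\Big(1+\frac{\tau^2}2\Big)+\sqrt{1+e^2}\Big]\ge\sqrt{2\gamma_1}\Big(1-\frac{\theta^2}2+\frac{\tau^2}5\Big).
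\]

On the other hand, $\omega=\nu/\mu\le\theta$ by \eqref{munu}, and
\[
1\le\frac{E_\infty}{\sqrt{2\gamma_1}}=\frac{1+\omega+\omega^2}{\sqrt{1+2\omega}}\le1+2\theta^2 .
\]
Lemma \ref{rsb} with $\zeta=\tau$ and $L=(\sqrt{\gamma_1/2}-\tau/2,\ \theta^2)$ gives $E_*\le\sqrt{2\gamma_1}+C\tau^2$. Since $\tau/\theta\to\infty$ as $\theta\to0$, we obtain $E_4-E_\infty\ge c_0(E_*-E_\infty)$. Now apply Theorem \ref{upper} and part (1).
\end{proof}

\begin{remark}
One evaluation of the objective of \cite{DS} and its gradient takes at most $N+1$ measurements. Let the ratio be as in (2), and let $\eps>0$. For some $c>0$, outside a negligible event, no run of that method with at most $cN^3$ evaluations returns unit vectors of value above $(E_\infty+\eps)\sqrt N$. This holds for any fixed rule for the memory, shifts, line searches and restarts. For $m=n$, the threshold is about $3.5\%$ below $\lambda^*$.
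\end{remark}

\subsection{Analysis of the order $p$}
\begin{theorem}\label{sym}
In the symmetric model of order $p\ge3$, there is $\eps_p>0$ such that every level in $(E_\infty,E_\infty+\eps_p)$ costs $\Theta(N^{\min\{p,5\}})$. For $p\le5$ this holds on all of $(E_\infty,E_*)$.
\end{theorem}
\begin{proof}
We show that $E_\ell\le E_\infty$ for $\ell=\min\{p,5\}$, and that $E_6>E_\infty$ for $p\ge6$. Theorems \ref{upper}, \ref{lower} and \ref{top} then give the result.

Use \eqref{pot} with the weight $\xi''(q)^{-1/2}$. Again $V_1\ge0$ and $V_{K+1}\le E_\infty$. For a step of length $d$, put $v(t)=\xi''(q_k+t)$ and $s=\sqrt{\kappa_k''}$. Then $s^2$ is the Taylor polynomial of $v$ of degree $\ell-3$, and $\rho_{k+1}=\int_0^d(v-s^2)$. Also $E_\infty q^{p/2}=\int_0^q\sqrt{\xi''}$. By \eqref{CS}, it suffices to find a positive nonincreasing affine $\alpha$ with $\alpha(0)s(0)\le1$ and
\begin{equation}\label{gain}
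I_1:=\int_0^d\frac{(1-\alpha s)^2}\alpha\ \le\ I_2:=\int_0^d\Big(2\sqrt v-2s-\frac{v-s^2}{\sqrt{v(d)}}\Big).
\end{equation}
For $p=3$, $s$ is constant, and $\alpha=1/s$ gives $I_1=0\le I_2$. For $p=4$, the required step inequality is the case $\mu=\nu$, $d=e$ of the proof of Theorem \ref{elastic}(2).

\emph{The case $p\ge5$, $\ell=5$.} Inequality \eqref{gain} is invariant under rescaling of $t$ and $v$. So we may take
\[
v=a\Big(1+\frac{2t}{p-3}\Big)^{p-2},\qquad a=\frac{3(p-3)}{2(p-2)}\in[1,3/2].
\]
Then $s^2=a+3t+3t^2$ and $v\ge\tilde v:=s^2+t^3$. The integrand of $I_2$ increases with $v(t)$ on $[s^2,v(d)]$, and with $v(d)$. Hence it is at least $t^3(\tilde v(t)^{-1/2}-\tilde v(d)^{-1/2})$. Integrate by parts, use $\tilde v\le(1+t)^2(a+t)$, and apply Jensen's inequality. With $y=5d/6$ and $h=(1+y)(a+y)^{3/2}$,
\begin{equation}\label{I2}
I_2\ge\frac38\int_0^d\frac{t^4\,dt}{(1+t)(a+t)^{3/2}}\ge\frac{3d^5}{40h}.
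\end{equation}

Both $s$ and $1/s$ are convex, and $0<s'\le\sqrt3$. Let $\tilde s$ and $\alpha$ be the affine interpolants of $s$ and $1/s$ at $t_1=d/4$ and $t_2=5d/6$. With $s_i=s(t_i)$,
\[
\alpha(t)=\frac{\tilde s(13d/12-t)}{s_1s_2},\qquad1-\alpha\tilde s=\frac{(\tilde s')^2(t-t_1)(t-t_2)}{s_1s_2}.
\]
Put $s_0=\tilde s(d/12)$. From $s_0\ge s_1-\sqrt3y/5$ and $s_1\le\sqrt a+0.3\sqrt3\,y$ we get $s_0s_1\ge a+0.45y+0.09y^2$. In particular $\alpha>0$ on $[0,d]$. Convexity gives $\alpha(0)s(0)\le1$. It also gives $|1-\alpha s|\le|1-\alpha\tilde s|$, both inside and outside $[t_1,t_2]$. Bound $1/\alpha$ by its chord on $[0,d]$ and integrate. Since $\tilde s(13d/12)\ge s_2$,
\[
I_1\le\frac{d^5}{1920}\Big(\frac{69}{s_1s_2^2}+\frac{37}{s_0s_1s_2}\Big).
\]
Here $s_1^2\ge a+0.9y$ and $s_2^2=a+3y+3y^2$. For $1\le a\le3/2$, the following inequalities hold coefficient by coefficient in $y$:
\begin{gather*}
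(1+y)(a+y)\le s_2^2,\qquad(1+y)(a+y)^2\le(a+0.9y)s_2^2,\\
(1+y)^2(a+y)^3\le4(a+0.45y+0.09y^2)^2s_2^2 .
\end{gather*}
Thus $h\le s_1s_2^2$ and $h\le2s_0s_1s_2$. Therefore $I_1\le143d^5/(1920h)$, while \eqref{I2} reads $I_2\ge144d^5/(1920h)$. This proves \eqref{gain}.

\emph{The case $p\ge6$, $\ell=6$.} Take very fine steps from $0$ to $1/2$, one step of small length $d$, one of length $d^3$, and very fine steps up to $1$. By \eqref{quad}, the fine steps contribute at least their share of $\int\sqrt{\xi''}$, up to an arbitrarily small error.

On the step of length $d$ we have $(1/s)''\ge c$. For concave $\alpha$ and $t\in[0,d/3]$, taking a second difference shows that $|\alpha-1/s|\ge cd^2$ at one of $t$, $t+d/3$, $t+2d/3$. Hence $I_1\ge cd^5$ for every $\alpha$ in \eqref{CS}. Put $\rho=\int_0^d(v-s^2)=O(d^5)$. This step contributes at least
\[
\int_0^ds+cd^5=\int_0^d\sqrt v-\frac\rho{2\sqrt{v(0)}}+cd^5+O(d^6).
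\]
By \eqref{quad}, the next step contributes at least
\[
\sqrt{d^3(\rho+v(d)d^3)}=\int_d^{d+d^3}\sqrt v+\frac\rho{2\sqrt{v(0)}}+O(d^6).
\]
The terms with $\rho$ cancel, so $E_6\ge E_\infty+cd^5-Cd^6>E_\infty$ for small $d$.
\end{proof}

\section{Conclusions}
For Gaussian elastic type tensors with limiting ratio $m/n$ in $[2/5,5/2]$, a bounded number of gradients approaches the threshold, and any fixed improvement requires order $N^4$ measurements. For sufficiently large ratios, order $N^3$ is necessary and sufficient for a first improvement, although approaching the largest M-eigenvalue still requires order $N^4$. For Gaussian symmetric tensors, the exponent of a first improvement is $\min\{p,5\}$. We have not located the ratio at which the elastic exponent changes, nor shown that it changes only once. Tensors with uniformly distributed entries, as used in \cite{DS}, are not covered by our proofs.

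\end{document}
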